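# A Short Regret Proof for Infinitely Many-Armed Bandits with Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the budgeted bandit problem with infinitely many arms, for which Li and Xia (2017) proved a sub-linear regret bound for the RCB-I algorithm. We give a short, self-contained proof of their bound, for all three regimes of the regularity parameter and all exploration sequences that they allow. One random variable summarizes the noise of each arm. In terms of these variables the analysis of the algorithm is deterministic, and a single tail estimate controls the resulting expectations. For the smallest admissible exploration sequence, the proof replaces a factor $\log B$ by $\log\log B$, where $B$ is the budget. It also gives the same rates when $B$ is unknown.

## 1 Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly chooses among arms with unknown reward distributions and observes only the outcome of the chosen arm. A standard strategy is to pull the arm with the largest upper confidence bound, or UCB (Auer, Cesa-Bianchi, and Fischer 2002). In budgeted MAB, every pull also has a cost, and play ends once a budget is spent. Tran-Thanh et al. (2012) treated fixed costs, while Ding et al. (2013) and Xia et al. (2016) treated random ones.

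Berry et al. (1997) considered an unlimited supply of Bernoulli arms. Wang, Audibert, and Munos (2009) allowed general bounded rewards, and showed that an exploration level of order $\log\log t$ suffices because many sampled arms are nearly optimal. Li and Xia (2017) carried their method over to random costs. Later, Bayati et al. (2020) analyzed subsampled UCB with logarithmic exploration, and de Heide et al. (2021) used confidence bounds of constant failure probability when a positive fraction of the arms is optimal. These two works concern other indices and unit costs.

The only earlier proof of the RCB-I bound that we know is the original one. Its main obstacle is that the confidence intervals may be too narrow for any fixed good arm to be trusted. It therefore bounds the expected number of pulls of each arm using a product of failure probabilities over the other arms, and then averages that product over the sample. This paper makes two contributions.

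**Simpler proof:** Call an arm *reliable* if its empirical means stay within an iterated-logarithm boundary forever. Every arm is reliable with probability at least $2/5$, so ignoring the unreliable arms thins the supply of good arms by only a constant factor. On each sample path, we apply the usual UCB argument against the best reliable arm.

**Sharper bounds:** The same argument gives a bound proportional to the exploration level actually used. It also covers the any-budget algorithm RCB-AIR with no extra logarithm.

The ingredients have precedents. Lattimore (2016) used the best permanently optimistic arm as a comparator within a finite-armed analysis. Jamieson et al. (2014) bounded pull counts through one random confidence level per arm. Our tail estimate uses the stitching method (see Howard et al. 2021), and our treatment of the budget starts from the identity used by Xia et al. (2016) and Li and Xia (2017). Our contribution is to combine these ideas into a short proof. No lemma from these papers is assumed.

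## 2 Problem Formulation

An arm $k$ is a distribution $\nu_k$ of a (reward, cost) pair in $[0,1]^2$, whose two coordinates may be dependent. The distributions of newly drawn arms are i.i.d. Given these distributions, the arms carry independent infinite sequences of i.i.d. pairs, and the $s$-th pull of an arm reveals its $s$-th pair. Let $\bar r_{k,s}$ and $\bar c_{k,s}$ be the averages of the first $s$ rewards and costs of arm $k$.

The means satisfy $u_k^r\in(0,1)$ and $u_k^c\in[\lambda,1)$, where $\lambda\in(0,1)$. Put $\rho_k=u_k^r/u_k^c$, let $\rho^*\le 1/\lambda$ be the supremum of the possible ratios, and let $\Delta_k=\rho^*-\rho_k$. The regularity assumption is that, for some $\beta,c_1,c_2>0$, a new arm satisfies

$$c_1x^\beta\le \mathbb P\{\Delta_k<x\}\le \mathbb P\{\Delta_k\le x\}\le c_2x^\beta\qquad(0\le x\le\rho^*).\tag{1}$$

The last inequality extends to $x>\rho^*$, because $\Delta_k\le\rho^*$.

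At round $t$ the player pulls arm $I_t$ and observes a reward $r(t)$ and a cost $c(t)$. The remaining budget is $B_t=B-\sum_{s\le t}c(s)$. The regret of an algorithm is

$$\mathcal R^{\rm alg}=R^*-\mathbb E\sum_{t\ge1}r(t)\mathbf 1\{B_t\ge0\},$$

where $R^*$ is the supremum of the subtracted expectation over all algorithms.

## 3 Algorithms

We recall the algorithms analyzed by Li and Xia (2017).

**Algorithm for Finite-arm Case.** Fix a nonnegative, nondecreasing *exploration sequence* $(\mathcal E_t)$. If arm $k$ has been pulled $s$ times before round $t$, its index is

$$D_{k,t}=\frac{\min\{\bar r_{k,s}+w_{k,t},\,1\}}{\max\{\bar c_{k,s}-w_{k,t},\,0\}},\qquad w_{k,t}=\sqrt{\frac{\mathcal E_{t-1}}{2s}}.\tag{2}$$

The index is $+\infty$ if $s=0$ or the denominator vanishes. The RCB subroutine pulls each of its arms once, and thereafter pulls an arm of largest index. Ties may be broken by any rule.

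**Algorithm for Infinite-arm Case.** RCB-I draws $K=\Theta(B^\gamma)$ new arms, labelled $1,\dots,K$, and runs RCB on them. Here

$$\gamma=\begin{cases}\beta/2&\text{if }\beta<1,\\ \beta/(1+\beta)&\text{if }\beta\ge1.\end{cases}$$

The constants in $\Theta(\cdot)$ are regarded as fixed.

## 4 Theoretical Analysis

We first prove the regret bound and then compare the proof with the original. Write

$$\ell(t)=2\log\bigl(4(\log_2t+1)\bigr),\qquad t_0=2^{12},\qquad n=\max\{t_0,\lceil B/\lambda\rceil\}.$$

The letter $C$ and the notation $O(\cdot)$ denote constants depending only on $c_1,c_2,\beta,\lambda$. We use two classical facts.

**Fact 1** (Hoeffding 1963). *If $X$ has mean zero and lies in an interval of length one, then $\mathbb Ee^{\theta X}\le e^{\theta^2/8}$ for all real $\theta$.*

**Fact 2** (Ville 1939). *A nonnegative supermartingale started at $1$ ever reaches a level $v>0$ with probability at most $1/v$.*

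### 4.1 Upper Bound of $\mathcal R^{\text{RCB-I}}$

**Theorem 1** (Li and Xia 2017, Theorem 1). *Assume (1), and let $\ell(t)\le\mathcal E_t\le\log t$ for all $t\ge t_0$. Then, for $B\ge2$,*

$$\mathcal R^{\text{RCB-I}}\le\begin{cases}CB^{1/2}\log B&\text{if }\beta<1,\\ CB^{1/2}(\log B)^2&\text{if }\beta=1,\\ CB^{\beta/(1+\beta)}\log B&\text{if }\beta>1.\end{cases}\tag{3}$$

The original statement gives no range for $t$. Since $\ell(t)>\log t$ for small $t$, we impose the condition only from $t_0$ on, where it can be met. Any other fixed threshold would change only $C$.

The proof has three steps. We replace the budget by a horizon of $n$ rounds, bound the sum of the gaps on each sample path, and take expectations.

**(S1): Replace the budget by $n$ rounds.**

Let the algorithm keep pulling, without being paid, after the budget is spent. The indicator $A_t=\mathbf 1\{B_{t-1}\ge0\}$ and the arm $I_t$ are determined before the outcome of round $t$. Hence every algorithm satisfies

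$$\mathbb E[A_tr(t)]=\rho^*\,\mathbb E[A_tc(t)]-\mathbb E[A_tu^c_{I_t}\Delta_{I_t}].\tag{4}$$

Summing over all $t$ and using $\sum_tA_tc(t)\le B+1$ gives $R^*\le\rho^*(B+1)$.

In the other direction, the paid reward is at least $\sum_{t\le n}A_tr(t)-1$, since at most one round has $B_{t-1}\ge0>B_t$. Let $M=\sum_{t\le n}(c(t)-u^c_{I_t})$. Its terms are martingale differences bounded by $1$, so $\mathbb E|M|\le(\mathbb EM^2)^{1/2}\le\sqrt n$. Because $n\lambda\ge B$,

$$\sum_{t\le n}A_tc(t)\ge\min\Bigl\{B,\sum_{t\le n}c(t)\Bigr\}\ge B-|M|.$$

Summing (4) over $t\le n$ and subtracting from the bound on $R^*$, we get

$$\mathcal R^{\rm alg}\le1+\frac{1+\sqrt n}{\lambda}+\mathbb E\sum_{t\le n}\Delta_{I_t}.\tag{5}$$

**(S2): Bound the sum of the gaps on each sample path.**

Let $W_k$ be the least number in $[1,\infty]$ such that

$$\max\bigl\{|\bar r_{k,s}-u_k^r|,\ |\bar c_{k,s}-u_k^c|\bigr\}\le\sqrt{\frac{W_k\,\ell(s)}{2s}}\qquad\text{for all }s\ge1.$$

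This variable does not depend on the algorithm, and the pairs $(\Delta_k,W_k)$ are i.i.d. Call arm $k$ *reliable* if $W_k=1$. Let $Z_m$ be the smallest gap of a reliable arm among the first $m$ arms, with $Z_m=\rho^*$ if there is none. We claim that

$$\sum_{t\le n}\Delta_{I_t}\le\frac{t_0+K}{\lambda}+\sqrt n+2nZ_K+\frac{32\,\mathcal E_n}{\lambda^4}\sum_{k\le K}\frac{W_k}{\max\{\Delta_k,n^{-1/2}\}}.\tag{6}$$

The first term covers the first $t_0$ rounds and the first pull of each arm. The next two terms cover all rounds with $\Delta_{I_t}\le\max\{n^{-1/2},2Z_K\}$. Consider any remaining round $t\le n$, in which arm $k$ is pulled after $s\ge1$ earlier pulls.

All pull counts are at most $t-1$, the function $\ell$ is increasing, and $\ell(t-1)\le\mathcal E_{t-1}$. So both empirical means of every previously pulled arm $i$ are within $\sqrt{W_i}\,w_{i,t}$ of the true means. By (2), every reliable arm $i$ therefore has $D_{i,t}\ge\rho_i$. Indices are nonnegative and arm $k$ has the largest one, so

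$$D_{k,t}\ge y:=\rho^*-Z_K\in[0,1/\lambda].$$

This implies $\bar r_{k,s}+w_{k,t}\ge y\,(\bar c_{k,s}-w_{k,t})$, even when the denominator in (2) vanishes. Passing to the true means, and using $W_k\ge1$, gives

$$yu_k^c-u_k^r\le2(1+y)\sqrt{W_k}\,w_{k,t}\le\frac4\lambda\sqrt{\frac{W_k\mathcal E_n}{2s}}.$$

The left side equals $u_k^c(\Delta_k-Z_K)$, which is at least $\lambda\Delta_k/2$. Thus

$$s\le\frac{32\,\mathcal E_nW_k}{\lambda^4\Delta_k^2}.$$

Each value of $s\ge1$ occurs at most once for arm $k$, and each such round contributes $\Delta_k>n^{-1/2}$. This gives the last term of (6) and proves the claim.

**(S3): Take expectations.**

**(S3-1): Bound $W_k$.** Condition on $\nu_k$, and let $S_s$ be any of the four centered random walks $\pm s(\bar r_{k,s}-u_k^r)$ and $\pm s(\bar c_{k,s}-u_k^c)$. For $a,b>0$, Fact 1 makes $\exp(8bS_s-8b^2s)$ a supermartingale. Fact 2 then gives

$$\mathbb P\{\exists s:\ S_s\ge a+bs\mid\nu_k\}\le e^{-8ab}.\tag{7}$$

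Fix $x\ge1$, and put $p=16x/9$ and $h_j=\sqrt{x\ell(4^j)/2}=\sqrt{x\log(8j+4)}$. If $W_k>x$, then for one of the four walks, some $j\ge0$ and some $s\in[4^j,4^{j+1}]$,

$$S_s>h_j\sqrt s\ge\frac{h_j}{3}\bigl(2^{j+1}+2^{-j}s\bigr).$$

The second inequality is a rearrangement of $(\sqrt s-2^j)(2^{j+1}-\sqrt s)\ge0$. By (7), a given walk reaches this line with probability at most $e^{-16h_j^2/9}=(8j+4)^{-p}$. Comparing the sum with an integral, we obtain

$$\mathbb P\{W_k>x\mid\nu_k\}\le4\sum_{j\ge0}(8j+4)^{-p}\le4^{1-p}\Bigl(1+\frac1{2(p-1)}\Bigr)\le\frac{23}{14}\,4^{-7/9}e^{1-x}\le\frac35e^{1-x}.$$

Taking $x=1$, and separately integrating over $x\ge1$, yields

$$\mathbb P\{W_k=1\mid\nu_k\}\ge\frac25,\qquad\mathbb E[W_k\mid\nu_k]\le2.\tag{8}$$

**(S3-2): Bound the two random terms of (6).** Let $0\le x\le\rho^*$. By (1) and (8), each arm independently has probability at least $\frac25c_1x^\beta$ of being reliable with gap below $x$. Hence, for every $m\ge1$,

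$$\mathbb EZ_m=\int_0^{\rho^*}\mathbb P\{Z_m>x\}\,dx\le\int_0^\infty e^{-\frac25c_1mx^\beta}dx=Cm^{-1/\beta}.\tag{9}$$

Conditioning on $\nu_k$, and using (8) and then (1), we also have

$$\mathbb E\frac{W_k}{\max\{\Delta_k,n^{-1/2}\}}\le2\int_{n^{-1/2}}^\infty\frac{\mathbb P\{\Delta_k\le x\}}{x^2}\,dx\le2J,\qquad J:=1+c_2\int_{n^{-1/2}}^1x^{\beta-2}dx.\tag{10}$$

**(S3-3): Substitute $K$.** Together, (5), (6), (9) and (10) give

$$\mathcal R^{\text{RCB-I}}\le C\bigl(\sqrt n+nK^{-1/\beta}+\mathcal E_nKJ\bigr).\tag{11}$$

Since $n=\Theta(B)$ and $K=\Theta(B^\gamma)$, these quantities have at most the following orders.

| | $nK^{-1/\beta}$ | $J$ | $KJ$ |
|---|---|---|---|
| $\beta<1$ | $B^{1/2}$ | $B^{(1-\beta)/2}$ | $B^{1/2}$ |
| $\beta=1$ | $B^{1/2}$ | $\log B$ | $B^{1/2}\log B$ |
| $\beta>1$ | $B^{\beta/(1+\beta)}$ | $1$ | $B^{\beta/(1+\beta)}$ |

Finally, $\mathcal E_n\le\log n=O(\log B)$, and (3) follows. ∎

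### 4.2 Discussions

1. **What the proof removes.** Li and Xia split each expected pull count into three terms, one of which is a product over the competing arms. They control two of these terms by separate concentration arguments. They then average the product through a binomial generating function, followed by a maximization and truncation of $\mu(1-c\mu^\beta)^{K-1}$. Here the one estimate (8) handles both overestimation and underestimation, and the integral (9) replaces the analysis of the product. Their exponential tail bound on the stopping time is also unnecessary, since a second moment suffices in (S1). What remains of the original is the identity (4), a geometric grid, and the inverse-gap integral in (10).

2. **Why a random comparator is harmless.** The best reliable arm depends on future observations, and $Z_K$ is dependent on the $W_k$. Neither matters, because (6) holds on every sample path and these variables occur in separate summands.

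3. **A sharper bound.** The upper bound on $\mathcal E_t$ was used only in the last line. For $\mathcal E_t=\ell(t)$ and $B\ge3$, inequality (11) replaces one factor $\log B$ by $\log\log B$ in each case of (3).

## 5 Extension to Any Budgets

For an unknown budget, Li and Xia proposed RCB-AIR. It starts with no arms. At round $t$ it adds a new arm if it holds fewer than $t^\gamma$, and then pulls an arm of largest index (2). Since $t^\gamma$ grows by at most one per round, it holds $K_t=\lceil t^\gamma\rceil$ arms at round $t$.

**Theorem 2.** *Under the assumptions of Theorem 1, the bounds (3) also hold for $\mathcal R^{\text{RCB-AIR}}$.*

*Proof.* Step (S1) applies to every algorithm. Step (S2) treats each round separately, so at round $t$ we may use $Z_{K_t}$ in place of $Z_K$. A reliable arm that has not been pulled has infinite index, so it still satisfies $D_{i,t}\ge\rho_i$. We obtain (6) with $K=K_n$ and with $nZ_K$ replaced by $\sum_{t\le n}Z_{K_t}$. By (9) and $\gamma/\beta\le1/2$,

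$$\sum_{t\le n}\mathbb EZ_{K_t}\le C\sum_{t\le n}t^{-\gamma/\beta}=O(n^{1-\gamma/\beta})=O(nK_n^{-1/\beta}).$$

Thus (11) holds with $K=K_n=\Theta(B^\gamma)$, and (S3-3) applies. ∎

Theorem 3 of Li and Xia carries a factor $(\log B)^2$ for every $\beta$. Its two cases appear to be interchanged in print, since the stated rate for $\beta>1$ would contradict their lower bound. With the cases exchanged, Theorem 2 recovers that result and saves a factor $\log B$ whenever $\beta\ne1$.

## 6 Conclusion and Future Work

The regret bounds for RCB-I and RCB-AIR both follow from one pathwise comparison with the best reliable arm and one tail estimate per arm. We have not revisited the separate lower bound of order $B^{\beta/(1+\beta)}$ that Li and Xia state for Bernoulli arms. Our argument leaves two questions: (1) whether a different index removes the remaining factor $\log\log B$ for $\beta>1$; (2) under which assumptions on the rewards and costs that lower bound is attained for $\beta<1$.

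## Notations

| Notation | Meaning |
|---|---|
| $B$, $n$ | budget, and the horizon that replaces it |
| $\lambda$ | lower bound on the mean costs |
| $\rho_k$, $\rho^*$, $\Delta_k$ | ratio of arm $k$, supremum ratio, and their difference |
| $K$, $K_t$ | number of arms held by RCB-I, and by RCB-AIR at round $t$ |
| $\mathcal E_t$, $\ell(t)$ | exploration sequence and its required lower bound |
| $D_{k,t}$, $w_{k,t}$ | index and confidence radius of arm $k$ at round $t$ |
| $W_k$ | noise level of arm $k$, equal to $1$ for a reliable arm |
| $Z_m$ | smallest gap of a reliable arm among the first $m$ |
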